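# The Memory Needed for Learning with Augmented Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies learning with augmented classes (LAC) when the labeled data must be discarded before unlabeled data from the testing distribution arrive. We ask how many bits must be kept in between. The input space is countable, and the two stages share a data-independent random seed.

For every hypothesis class of finite Littlestone dimension, on separable problems under the class shift condition, the answer is the uniform metric entropy of the class, up to constants and a squaring of the accuracy $\epsilon$. This is $O(d\log(K/\epsilon))$ bits for $K$ known classes and a VC-type dimension $d$, however large a single input is. If the priors also shift and at most $s$ known classes become rare, the bound grows by a factor $s+1$, which is tight in the worst case for small $\epsilon$. Under unrestricted prior shift, for hypotheses that use every known label, finite Littlestone dimension is also necessary for bounded memory and bounded sample size. Without separability, but given the mixture proportion, $\widetilde O(d/\epsilon^2)$ bits suffice under class shift to estimate every risk in a Littlestone class.

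The results are information-theoretic, and the sample sizes are enormous in general. For separable problems on $b$-bit inputs, polynomially many samples suffice, with no shared seed, at a logarithmic cost in memory.

## 1 Introduction

A classifier deployed in an open environment meets classes that were absent from its labeled data. Learning with augmented classes (LAC) [1] asks it to recognize these while still classifying the known ones. Zhang, Zhao, Ma and Zhou [2] gave the problem a statistical foundation. Under their *class shift condition*, the known classes reappear unchanged inside the testing distribution. The testing risk can then be estimated from labeled data together with unlabeled testing data.

That estimator and its successors [3, 4] use both datasets at once. Augmented classes, however, often appear after deployment, when the labeled data are no longer available. This is the situation in model reuse [5], source-free adaptation [6] and class-incremental learning. Whatever is kept about the known classes must be chosen before anything is known about the augmented ones.

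The usual choices are expensive. Every stored example costs as many bits as an input, and a classifier trained on the known classes need not record where they end. In the related problem of continual learning, Chen, Papadimitriou and Peng [7] proved that one pass over $k$ tasks with $b$-bit inputs can require $\Omega(kdb/\epsilon)$ bits.

In this paper we show that the class shift condition makes almost all of this storage unnecessary. The known classes will be present in the unlabeled data, so the learner only has to *recognize* them, and a short checksum is enough. The difficulty is that the labeled and unlabeled samples may share no point, so it is unclear what should be hashed. We solve this with a *monotone quantization* of measures. It lets the two stages describe the known classes in the same vocabulary without communicating.

Our contributions are as follows. Inputs are countable, and computation is unrestricted.

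1. For Littlestone classes and separable problems under class shift, the optimal memory lies between $\log N(2\epsilon)-2$ and $O(1+\log N(c\epsilon^2))$, where $N$ is the uniform covering number. The lower bound holds even if the testing marginal is announced in advance.
2. Under prior shift with at most $s$ rare classes, $O((s+1)d\log(K/\epsilon))$ bits suffice for the same problems. This is worst-case optimal for $\epsilon\le\min\{1/K,2^{-10}\}$. For unrestricted priors we characterize when any bounded memory suffices.
3. For Littlestone classes without separability, the risk estimator of [2] can be approximated from $O(\log(K/\epsilon))$ bits per retained example, given the mixture proportions. Under class shift the total is worst-case optimal up to this logarithm when $d\gtrsim\log(1/\epsilon)$.

## 2 A Monotone Quantization for the LAC Problem

We first state the problem. We then introduce the quantization and derive fingerprints of distributions from it.

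### 2.1 Problem Setup and Class Shift Condition

**LAC problem.** Let $\mathcal X$ be countable, let $\mathcal Y=[K]\cup\{\mathsf{ac}\}$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. The testing distribution $P_{te}$ has marginal $D$ on $\mathcal X$, and $R(f)=P_{te}(f(x)\ne y)$. The following definition covers both conditions of [2].

**Definition 1 (Block class shift).** The known labels are partitioned into blocks $\mathcal Y_1,\dots,\mathcal Y_G$, and $P_g$ is a distribution on $\mathcal X\times\mathcal Y_g$. An *instance* consists of these distributions and a mixture
$$P_{te}=\sum_{g=1}^G\theta_gP_g+\Big(1-\sum_{g=1}^G\theta_g\Big)P_{\mathsf{ac}},$$
where $P_{\mathsf{ac}}$ is any distribution on $\mathcal X\times\{\mathsf{ac}\}$.

The case $G=1$ is the class shift condition. The case $G=K$ is the generalized class shift condition, in which the priors of known classes also change.

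An instance is *$\eta$-separable* if some $h^*\in\mathcal H$ has error at most $\eta$ under $P_{te}$ and under every $P_g$. It is *separable* if $\eta=0$. For a target accuracy $\epsilon$, block $g$ is *rare* if $\theta_g<\epsilon/(16G)$.

**Definition 2 ($B$-bit learner).** An *encoder* sees $n_l$ independent examples from each $P_g$ and writes $W\in\{0,1\}^B$. A *decoder* sees $W$ and $n_u$ independent points from $D$, and outputs a classifier $f$. Both may use a common random seed, drawn independently of the instance and the data. The learner is *$(\epsilon,\delta)$-accurate* on an instance if $R(f)\le\epsilon$ with probability at least $1-\delta$.

The numbers $B,n_l,n_u$ may not depend on the instance. Neither stage knows the $\theta_g$ unless we say so. Working memory within a stage is not counted.

**Complexity measures.** On $\mathcal Z=\mathcal X\times[K]$, let $\mathcal A$ be the family of all sets
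$$A_h=\{(x,y):h(x)=y\},\qquad C_h=\{(x,y):h(x)=\mathsf{ac}\},\qquad h\in\mathcal H.$$
Let $d\ge1$ be its VC dimension. We call $\mathcal H$ *Littlestone* if $\mathcal A$ has finite Littlestone dimension [8]. Every class on a finite domain is Littlestone.

Let $N(\gamma)$ be the least integer such that, for every $D$, some $N(\gamma)$ members of $\mathcal H$ form a $\gamma$-cover in the distance $D(h\ne h')$. Write $\bar D=D\times\mathrm{Unif}[K]$. Since $D(h\ne h')\le K\bar D(A_h\triangle A_{h'})$, Haussler's bound [9] gives
$$\log N(\gamma)=O(d\log(K/\gamma))\qquad(\gamma\le 1/2).\tag{1}$$

Throughout, $\epsilon,\delta\in(0,1/10]$, $\log$ is binary, and $c,C$ are positive absolute constants. We write $|\mu|$ for total mass, $\|\cdot\|$ for the $\ell_1$ norm, and $\mathrm{disc}(P,P')=\sup_{A\in\mathcal A}|P(A)-P'(A)|$.

### 2.2 Monotone Quantization

A *type* is a function $t:\mathcal A\to\{0,1\}$. It acts as an idealized point, specified by the sets that contain it. For finite $\mathcal B\subseteq\mathcal A$, its *cell* is
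$$[t]_{\mathcal B}=\{z\in\mathcal Z:\mathbf 1_A(z)=t(A)\text{ for all }A\in\mathcal B\}.$$
For a sub-probability measure $\mu$ on $\mathcal Z$ and an integer scale $j$, define
$$w_j(\mu,t)=\inf_{|\mathcal B|\le j}\mu([t]_{\mathcal B}),\qquad (\Phi_j\mu)(t)=\big(w_j(\mu,t)-1/j\big)_+.\tag{2}$$
For example, if $\mathcal A$ were the family of singletons, $\Phi_j$ would keep the heavy atoms and merge the light ones into the all-zero type. Mass can be lost at any given scale, but for Littlestone classes little is lost at a random scale.

**Proposition 1.** *Let $\mathcal H$ be Littlestone and $\zeta\in(0,1)$. There are an integer $n$ and a finite list of scales such that $\Phi=\Phi_J$, with $J$ uniform on the list, has the following properties for all sub-probability measures $\mu,\nu$.*

- *(a) If $\mu\le\nu$, then $\Phi\mu\le\Phi\nu$.*
- *(b) $\Phi\mu$ has finite support, and $(\Phi\mu)\{t:t(A)=v\}\le\mu\{z:\mathbf 1_A(z)=v\}$ for all $A\in\mathcal A$ and $v\in\{0,1\}$.*
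- *(c) $\mathbb E|\Phi\mu|\ge|\mu|-\zeta$.*
- *(d) If $\widehat P$ is the empirical measure of $n$ points from a distribution $P$, then $\mathbb E\|\Phi(\lambda\widehat P)-\Phi(\lambda P)\|\le\zeta$ for every $\lambda\in(0,1]$.*
- *(e) The sets $\{t:t(A)=1\}$, $A\in\mathcal A$, have VC dimension at most $d$ on the support of $\Phi\mu$.*

**Remark 1.** Property (a) matches the class shift condition. Adding an augmented class only adds mass, so it cannot remove the types that describe the known classes.

### 2.3 Fingerprints of Distributions

**Definition 3.** An *$(\alpha,\beta,\rho)$-fingerprint* with sample size $n$ is a random map $F$ from $\mathcal Z^n$ to a countable set with the following property. For all $P,P'$, with $F$, $S\sim P^n$ and $S'\sim P'^n$ independent,
$$\mathrm{TV}(P,P')\le\alpha\ \Rightarrow\ \Pr[F(S)\ne F(S')]\le\rho,$$
$$\mathrm{disc}(P,P')>\beta\ \Rightarrow\ \Pr[F(S)=F(S')]\le1/8.$$

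**Proposition 2.** *Let $\beta,\rho\in(0,1)$.*

- *(i) If $\mathcal H$ is Littlestone, there is a fingerprint with $\alpha=\rho\beta/48$ and finite sample size.*
- *(ii) If $|\mathcal X|\le2^b$ with $b\ge1$, there is a fingerprint with $1/\alpha=O\big(d(b+\log K)/(\rho\beta^3)\big)$ and sample size $O(d/\alpha^2)$.*

In (i), the tolerance $\alpha$ does not depend on the class or on the sample size. This is what makes the optimal memory bound possible.

## 3 Approach

We give a checksum for nearly separable instances and a compressed risk estimator for general ones.

**Encoding a checksum.** Suppose at most $s$ blocks will be rare. Take an $(\alpha,\beta,\rho)$-fingerprint with sample size $n$ and $\alpha\le1$, and set
$$\beta=\frac\epsilon8,\quad\rho=\frac1{8G},\quad\tau=\frac\epsilon{32G},\quad\gamma=\frac{\alpha\tau}6,\quad T=\Big\lceil32\ln\frac{4N(\gamma)}\delta\Big\rceil.$$
For $i\le T$ and $g\le G$, the seed supplies the following independent objects:

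- a copy $F_i$ of the fingerprint;
- a table $\chi_{i,g}$ of fair bits, indexed by fingerprint values;
- a uniform vector $v_{i,g}\in\mathbb F_2^{s+3}$.

The encoder divides the data of block $g$ into $T$ batches $S_{i,g}$ of size $n$ and stores
$$W_i=\sum_{g=1}^G\chi_{i,g}\big(F_i(S_{i,g})\big)\,v_{i,g},\qquad i=1,\dots,T.\tag{3}$$
Because (3) is a sum, blocks can arrive one at a time, with only the running sum carried between them.

**Decoding the checksum.** For $h\in\mathcal H$, put $m_g(h)=D(h\in\mathcal Y_g)$ and $m(h)=D(h\ne\mathsf{ac})$. Let $\mu_{h,g}$ be the law of $(x,h(x))$ given $h(x)\in\mathcal Y_g$. Steps 1 and 2, and each repetition in Step 3, use fresh unlabeled data.

1. Compute a $\gamma$-cover $\mathcal H_0\subseteq\mathcal H$, of size at most $N(\gamma)$, for the empirical marginal.
2. Estimate $m(h)$ and all $m_g(h)$ for $h\in\mathcal H_0$. Put $E(h)=\{g:\widehat m_g(h)<\tau\}$, and discard $h$ if $|E(h)|>s$.
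3. In repetition $i\le T$, for each remaining $h$ and each $g\notin E(h)$, take the first $n$ points with $h(x)\in\mathcal Y_g$. Label them by $h$ to form $S^h_{i,g}$. Say that $h$ *passes* if
$$W_i-\sum_{g\notin E(h)}\chi_{i,g}\big(F_i(S^h_{i,g})\big)v_{i,g}\in\mathrm{span}\{v_{i,g}:g\in E(h)\}.$$
4. Among candidates that pass at least $3T/4$ times, output one with the largest $\widehat m(h)$.

If the data run out or no candidate survives, the output is arbitrary.

**Proposition 3.** *This learner stores $(s+3)T$ bits. With sample sizes polynomial in $n,d,K,1/\gamma,\log(1/\delta)$, it is $(\epsilon,\delta)$-accurate on every $\gamma$-separable instance with at most $s$ rare blocks.*

**A compressed risk estimator.** For the 0-1 loss, the risk rewriting of [2] reads
$$R(h)=D(h\ne\mathsf{ac})+\sum_g\theta_g\big(P_g(C_h)-P_g(A_h)\big).\tag{4}$$
So a decoder that knows the $\theta_g$ only needs each $P_g$ on the sets of $\mathcal A$.

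For a small fixed $\lambda$, the encoder computes $a_g=\Phi(\lambda\widehat P_g)$. The decoder attaches uniform known labels to its points, which gives a sample from $\bar D$. It applies $\Phi$ to the empirical measure and calls the result $e$.

In each round, the seed gives every type an independent standard exponential variable $X_t$ and a short random tag. The encoder stores the tag of the type minimizing $X_t/a_g(t)$. The decoder picks a type with this tag among those satisfying $X_t\le\Lambda e(t)$, if there is one.

Let $\widetilde P_g(A)$ be the fraction of rounds in which it picks a type with $t(A)=1$. Substituting $\widetilde P_g$ and an empirical marginal into (4) gives the estimate. Appendix B.5 sets the parameters.

## 4 Theoretical Analysis

We present the upper bounds, then the lower bounds, and finally the characterization. All proofs are in Appendix B.

**Memory for learning.**

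**Theorem 1.** *Let $\mathcal H$ be Littlestone, $0\le s\le G$ and $\gamma=c\epsilon^2/G^2$. There is a learner with finite sample sizes and*
$$B\le C(s+1)\log\frac{N(\gamma)}\delta=O\Big((s+1)\Big(d\log\frac K\epsilon+\log\frac1\delta\Big)\Big)$$
*that is $(\epsilon,\delta)$-accurate on every $\gamma$-separable instance with at most $s$ rare blocks.*

The Littlestone dimension affects only the sample sizes. Our bound on them is doubly exponential in $L^*G/\epsilon$, where $L^*$ is the dual Littlestone dimension of $\mathcal A$. Slightly more memory removes this cost on finite domains.

**Theorem 2.** *Let $|\mathcal X|\le2^b$ with $b\ge1$. There is a learner with no shared seed, with sample sizes polynomial in $b,d,K,1/\epsilon,1/\delta$, and with*
$$B=O\Big((s+1)\,d\log\frac{bdK}{\epsilon\delta}\Big),$$
*that is $(\epsilon,\delta)$-accurate on every separable instance with at most $s$ rare blocks. Its randomized encoder can process the blocks in one pass, carrying $B$ bits between them.*

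**Corollary 1.** *Suppose $k$ binary tasks on $b$-bit inputs are realized by one hypothesis from a class of VC dimension $d$. A learner sees labeled data from each task once, in order, and afterwards receives unlabeled data from each task. Then $O(d\log(bdk/(\epsilon\delta)))$ bits carried between stages, and polynomially many samples, give error at most $\epsilon$ on every task with probability $1-\delta$.*

**Remark 2.** Without the final unlabeled data, some classes require $\Omega(kdb/\epsilon)$ bits [7]. Unlabeled data therefore reduce the worst-case dependence on each of $k$, $b$ and $1/\epsilon$ from linear to logarithmic.

**Memory for risk estimation.**

**Theorem 3.** *Let $\mathcal H$ be Littlestone, and give the decoder $\theta_1,\dots,\theta_G$. With finite sample sizes and*
$$B=O\big(G\,d\,\epsilon^{-2}\log(K/\epsilon)\log(1/\delta)\big),$$
*the decoder can output $\widehat R$ satisfying $\sup_{h\in\mathcal H}|\widehat R(h)-R(h)|\le\epsilon$ with probability at least $1-\delta$. This holds on every instance, separable or not.*

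On the same event, a minimizer of $\widehat R$ has risk at most $\inf_{h\in\mathcal H}R(h)+2\epsilon$.

**Lower bounds.**

**Theorem 4.** *Let $\delta=1/10$. The following hold for all sample sizes.*

- *(a) Let $G=1$ and $d<\infty$. Every learner that is $(\epsilon,\delta)$-accurate on all separable instances has $B\ge\log N(2\epsilon)-2$, even if both stages are told $D$.*
- *(b) Let $G=K>s\ge0$, $\epsilon\le2^{-10}$, and let $r\ge1$ be an integer. For some finite class with $d\le2r+1$, accuracy on all separable instances with at most $s$ rare blocks requires $B\ge\frac18(s+1)r\log(1/\epsilon)$.*
- *(c) Let $K=1$, $\epsilon\le1/32$, and let $r\ge2\log(1/\epsilon)$ be an integer. For some finite class with $d\le2r$, the guarantee of Theorem 3 requires $B\ge cr/\epsilon^2$.*

**Theorem 5.** *Let $G=K$, and suppose every $h\in\mathcal H$ takes every known label somewhere. If $\mathcal H$ is not Littlestone, no learner with finite $B,n_l,n_u$ is $(1/10,1/10)$-accurate on all separable instances.*

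**Remark 3.** When $G=K$, a hypothesis that omits a known label separates no instance, so the assumption only removes irrelevant hypotheses. For $K=1$, Theorem 5 concerns the plain class shift condition. For $K\ge2$, prior shift is needed. Without it, and with no augmented class, a threshold between two known classes can be recovered from a stored class proportion.

**Overview of theoretical results.** For a Littlestone class under class shift, take $G=s=1$, which allows every mixture proportion. At confidence $9/10$, the optimal memory for separable instances satisfies
$$\log N(2\epsilon)-2\ \le\ B^*(\epsilon)\ \le\ C\big(1+\log N(c\epsilon^2)\big).$$
The left side applies to an encoder that knows the future marginal. The right side is achieved by one that knows nothing about it. Under prior shift, the worst-case memory is linear in the number of classes that may disappear and at most logarithmic in the total number. For unrestricted priors, Theorems 1 and 5 identify finite Littlestone dimension as the exact condition for bounded memory and bounded sample size.

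## 5 Related Work and Discussion

**Learning with augmented classes.** The two class shift conditions and the risk rewriting are due to Zhang et al. [2]. Later work treats general losses [3] and unknown priors [4]. These analyses keep access to the labeled data. Source-free methods [6] keep a trained model. To our knowledge, the number of bits that LAC requires has not been characterized before.

**Learning under memory and communication constraints.** The closest result is that of Chen et al. [7], whose learner receives no later unlabeled data. Hashing for a decoder with side information goes back to Slepian and Wolf [10]. Raginsky [11] studies learning from compressed labels when the learner sees the corresponding inputs. Our two stages see independent samples and share only a component of a distribution.

Metric entropy governs learning under a known marginal [12], and Theorem 4(a) uses the same counting. The tags in Theorem 3 adapt the sampling protocol of Braverman and Rao [13]. Theorem 4(c) is in the spirit of lower bounds for frequency sketches [14].

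**Stability and replicability.** Proposition 1 is a finite-sample relative of the stable regularity lemma [15] and of the decomposition of stable measures into types [16]. Its proof uses Littlestone's standard optimal algorithm [8], which also supplies canonical hypotheses in private learning [17]. What we add is the explicit map (2), which is both monotone and estimable from samples. A replicable algorithm [18] agrees on two samples from one distribution. We need agreement between distributions that differ by a fixed amount of mass, however large the samples are.

Proposition 2(ii) combines two existing ideas: the synthetic datasets of [19] and correlated sampling [20], as used for replicability in [21]. Theorem 5 combines a Ramsey argument in the style of [22] with the classical lower bound for triangular matrices [23].

## 6 Conclusion

Under the class shift condition, unlabeled testing data can replace almost all stored information about the known classes. For separable problems and Littlestone classes, a checksum whose length is essentially the metric entropy suffices, and this length is necessary. Our procedures use exhaustive search, and we make no claim of computational efficiency. It remains open whether the memory of Theorem 1 is attainable with polynomial samples, and whether checksums for linear classifiers can be decoded in polynomial time.

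---

# Supplementary Material

Appendix A states the standard tools. Appendix B proves the results in the order in which they appear.

## A Standard Tools

**(F1) Uniform convergence.** For a family of VC dimension $v\ge1$, the largest deviation between empirical and true probabilities on $n$ points has expectation at most $C\sqrt{v/n}$. It is at most $C\sqrt{(v+\log(1/\delta))/n}$ with probability $1-\delta$.

**(F2) Thresholds** (Shelah and Hodges; see [22]). A family has infinite Littlestone dimension if and only if, for every $M$, there are points $z_1,\dots,z_M$ and members $A^1,\dots,A^M$ with $z_i\in A^j\iff i\le j$. This condition is symmetric in points and sets. Hence a Littlestone family has finite dual Littlestone dimension $L^*$.

**(F3) Correlated sampling** [20]. Attach independent standard exponentials $X_t$ to the elements of a countable set. For a nonzero, finitely supported measure $p$, let $\psi(p)$ minimize $X_t/p(t)$. Then $\psi(p)$ has law $p/|p|$, and the minimum is exponential with rate $|p|$. For probability measures,
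$$\Pr[\psi(p)=\psi(p')]\ge\frac{\sum_t\min(p(t),p'(t))}{\sum_t\max(p(t),p'(t))}\ge1-2\,\mathrm{TV}(p,p').$$
We apply this to types only when they arise from finite samples. There are countably many such types.

**(F4) Hilbert's inequality.** $\big|\sum_{i\ne i'}f_ig_{i'}/(i-i')\big|\le\pi\|f\|_2\|g\|_2$.

**(F5) Finite maxima.** For independent fair signs $\sigma$ and a finite set $V$ of vectors of Euclidean norm at most $a$, $\mathbb E\max_{v\in V}\langle v,\sigma\rangle\le a\sqrt{2\ln|V|}$.

## B Proofs

### B.1 Proof of Proposition 1

Put $\xi=\zeta/3$ and $I=\lceil(L^*+1)/\xi\rceil$. Define the scales $j_1,\dots,j_I$ by
$$k_1=2^{d+1},\qquad j_i=\lceil k_i/\xi\rceil,\qquad k_{i+1}=k_i(j_i+1).$$

**(a)** This is immediate from (2).

**(b)** Let $U$ be a set of at most $j$ types. Some $j-1$ or fewer members of $\mathcal A$ distinguish all of them: keep adding a set that splits a group not yet distinguished. Add $A$ to obtain $\mathcal B$ with $|\mathcal B|\le j$. The cells $[t]_{\mathcal B}$, $t\in U$, are disjoint, so
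$$\sum_{t\in U:\,t(A)=v}w_j(\mu,t)\le\mu\{\mathbf 1_A=v\}.$$
Summing over $v$ shows that fewer than $j$ types have $w_j>1/j$. Taking $U$ to be these types proves (b).

**(c)** The *rank* of a nonempty $V\subseteq\mathcal Z$ is the Littlestone dimension of the functions $A\mapsto\mathbf 1_A(z)$, $z\in V$. It is monotone in $V$ and lies in $[0,L^*]$. For each $A$, the sets $V\cap A$ and $V\setminus A$ cannot both be nonempty with the same rank as $V$. So there is a type $t_V$ such that, for every $A$, the set $\{z\in V:\mathbf 1_A(z)\ne t_V(A)\}$ is empty or has smaller rank.

We build partitions $\Pi_i$ of $\mathcal Z$ with at most $k_i$ parts, starting from $\Pi_1=\{\mathcal Z\}$. Fix $i$ and write $j=j_i$. For $V\in\Pi_i$, choose an ordered family $\mathcal B_V$ of at most $j$ sets with
$$\mu(V\cap[t_V]_{\mathcal B_V})\le w_j(\mu|_V,t_V)+\xi/k_i.$$
Split $V$ into the core $V\cap[t_V]_{\mathcal B_V}$ and at most $j$ further parts, according to the first set of $\mathcal B_V$ on which $z$ disagrees with $t_V$. Dropping empty parts gives $\Pi_{i+1}$.

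Every part other than a core has smaller rank than its parent. So the potential $\Psi_i=\sum_{V\in\Pi_i}\mu(V)\,\mathrm{rank}(V)$ satisfies
$$\Psi_i-\Psi_{i+1}\ge|\mu|-\sum_Vw_j(\mu|_V,t_V)-\xi.$$

An infimum of sums is at least the sum of the infima. Thus $w_j(\mu,t)\ge\sum_{V:t_V=t}w_j(\mu|_V,t)$. There are at most $k_i$ distinct types $t_V$, so
$$|\Phi_j\mu|\ge\sum_Vw_j(\mu|_V,t_V)-\frac{k_i}j\ge|\mu|-(\Psi_i-\Psi_{i+1})-2\xi.$$
Averaging over $i\le I$ and using $0\le\Psi_i\le L^*$ gives $\mathbb E|\Phi\mu|\ge|\mu|-3\xi$.

**(d)** Let $\Delta$ be the largest deviation between $\widehat P$ and $P$ on cells defined by at most $j_I$ sets. These cells form a family of finite VC dimension. Each coordinate of $\Phi(\lambda\widehat P)-\Phi(\lambda P)$ is at most $\Delta$ in absolute value, and fewer than $2j_I$ coordinates are nonzero. By (F1), $2j_I\,\mathbb E\Delta\le\zeta$ for an $n$ independent of $P$.

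**(e)** Suppose $d+1$ types in the support are shattered by a family $\mathcal B$ of $2^{d+1}\le J$ sets. Each of their cells $[t]_{\mathcal B}$ has positive measure. Choosing a point from each cell gives $d+1$ points shattered by $\mathcal A$, a contradiction. ∎

### B.2 Proof of Proposition 2

**(i)** Apply Proposition 1 with $\zeta=\alpha$. Given a sample $S$, complete $\Phi\widehat P_S$ to a probability measure $q_S$ by placing the missing mass on a dummy symbol. Consider the value $\psi(q_S)$. The same $\Phi$ and $\psi$ are used for $S$ and $S'$.

Suppose $\mathrm{TV}(P,P')\le\alpha$, and let $\omega=\min(P,P')$. By (a), both $\Phi P$ and $\Phi P'$ dominate $\Phi\omega$. Hence
$$1-\mathrm{TV}(q_S,q_{S'})\ge|\Phi\omega|-\|\Phi\widehat P_S-\Phi P\|-\|\Phi\widehat P_{S'}-\Phi P'\|.$$
By (c) and (d), $\mathbb E\,\mathrm{TV}(q_S,q_{S'})\le4\alpha$. By (F3), the two values differ with probability at most $8\alpha$.

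Suppose instead that $\mathrm{disc}(P,P')>\beta$. By symmetry, assume $P(A)-P'(A)>\beta$, and let $U=\{t:t(A)=1\}$. By (b), $(\Phi P)(U)\ge|\Phi P|-(1-P(A))$. So (c) and (d) give $\mathbb Eq_S(U)\ge P(A)-2\alpha$. Also $\mathbb Eq_{S'}(U)\le\mathbb E\widehat P_{S'}(A)=P'(A)$. The two values therefore differ with probability at least $\beta-2\alpha\ge\beta/2$.

Let $F$ concatenate $\lceil5/\beta\rceil\le6/\beta$ independent copies, each on its own sample. The two error probabilities are then at most $48\alpha/\beta=\rho$ and $e^{-5/2}<1/8$.

**(ii)** By (F1), for some $m=O(d/\beta^2)$, every distribution is within discrepancy $\beta/8$ of the empirical measure of a tuple $u\in\mathcal Z^m$. Set
$$\kappa=\frac8\beta\ln(32|\mathcal Z|^m),\qquad\alpha=\frac\rho{12\kappa},\qquad q_S(u)\propto e^{-\kappa\,\mathrm{disc}(\widehat P_S,\widehat P_u)},$$
and let $F(S)=\psi(q_S)$. Choose the sample size $O(d/\alpha^2)$ so that $\mathbb E\,\mathrm{disc}(\widehat P_S,P)\le\alpha$.

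Suppose $\mathrm{TV}(P,P')\le\alpha$. Then $\Delta=\mathrm{disc}(\widehat P_S,\widehat P_{S'})$ has mean at most $3\alpha$. Since $q_{S'}\ge e^{-2\kappa\Delta}q_S$, we have $\mathrm{TV}(q_S,q_{S'})\le2\kappa\Delta$. By (F3), the fingerprints differ with probability at most $12\kappa\alpha=\rho$.

For the second requirement, $q_S$ gives mass at most $|\mathcal Z|^me^{-\kappa\beta/8}=1/32$ to tuples farther than $\beta/4$ from $\widehat P_S$. Since $\alpha\le\beta/128$, Markov's inequality gives $\Pr[\mathrm{disc}(\widehat P_S,P)>\beta/4]\le1/32$. So $F(S)$ is within $\beta/2$ of $P$ except with probability $1/16$, and likewise for $S'$ and $P'$. If $\mathrm{disc}(P,P')>\beta$, the fingerprints thus agree with probability at most $1/8$. ∎

### B.3 Proof of Proposition 3

**Preparation.** The sets $\{h\ne h^*\}$, $h\in\mathcal H$, have VC dimension at most $2d$. Indeed, they are determined by $A_h$ where $h^*\ne\mathsf{ac}$, and by $C_h$ elsewhere. By (F1), with probability $1-\delta/4$, the cover contains some $h_0$ with $D(h_0\ne h^*)\le2\gamma$. Then $R(h_0)\le3\gamma$.

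By Hoeffding's inequality, all estimates in Step 2 are within $\gamma$ with probability $1-\delta/4$. Condition on both events. Since $\gamma\le\tau/6$,
$$g\in E(h)\Rightarrow m_g(h)\le2\tau,\qquad g\notin E(h)\Rightarrow m_g(h)\ge\tau/2.$$

We analyze Step 3 with an infinite unlabeled sequence in each repetition. Then $S^h_{i,g}\sim\mu_{h,g}^n$, and the repetitions are independent. By a Chernoff bound, truncating each sequence to $O((n+\log(TGN(\gamma)/\delta))/\tau)$ points changes the run with probability at most $\delta/4$. By (1), all sample sizes are polynomial as claimed.

**The candidate $h_0$ passes.** We have $|m_g(h_0)-\theta_g|\le3\gamma$. If $g$ is not rare, then $\widehat m_g(h_0)\ge2\tau-4\gamma\ge\tau$. Thus $|E(h_0)|\le s$.

Fix $g\notin E(h_0)$ and put $M=\max\{m_g(h_0),\theta_g\}\ge\tau/2$. Let $\omega$ be the restriction of $P_{te}$ to the event $h_0(x)=y\in\mathcal Y_g$. Both $P_g$ and $\mu_{h_0,g}$ dominate $\omega/M$, and $|\omega|\ge M-3\gamma$. Hence
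$$\mathrm{TV}(P_g,\mu_{h_0,g})\le6\gamma/\tau=\alpha.$$
In each repetition, all these fingerprints match with probability at least $1-G\rho=7/8$. In that case $h_0$ passes.

**Unsound candidates fail.** Call a remaining candidate $h$ *unsound* if $\mathrm{disc}(P_g,\mu_{h,g})>\beta$ for some $g\notin E(h)$. For that $g$, the two bits given by $\chi_{i,g}$ differ with probability at least $7/16$.

When they differ, condition on everything except $v_{i,g}$. The tested vector is then uniform on $\mathbb F_2^{s+3}$, while the span has at most $2^s$ elements. So $h$ passes with probability at most $1-\frac7{16}\cdot\frac78<\frac58$.

By Hoeffding's inequality, except with probability $N(\gamma)e^{-T/32}\le\delta/4$, the candidate $h_0$ survives and no unsound candidate does.

**Risk of the output.** Let $f$ be the output. For $g\notin E(f)$, we have $\mu_{f,g}(A_{h^*})\ge1-\gamma-\beta$. Therefore
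$$e_1:=D(f\ne\mathsf{ac},\ f\ne h^*)\le\beta+\gamma+2G\tau.$$
Step 4 gives $m(f)\ge m(h_0)-2\gamma\ge m(h^*)-4\gamma$. It follows that
$$D(f=\mathsf{ac},\ h^*\ne\mathsf{ac})=m(h^*)-m(f)+D(f\ne\mathsf{ac},\ h^*=\mathsf{ac})\le4\gamma+e_1.$$
Adding $R(h^*)\le\gamma$ gives $R(f)\le2\beta+4G\tau+7\gamma\le\epsilon$. ∎

### B.4 Proofs of Theorem 1, Theorem 2 and Corollary 1

**Proof of Theorem 1.** Use Proposition 2(i) in Proposition 3. Then $\gamma=\rho\beta\tau/288=c\epsilon^2/G^2$. The second bound on $B$ follows from (1) and $G\le K$. ∎

**Proof of Theorem 2.** Use Proposition 2(ii) in Proposition 3, with both accuracy and failure probability set to $\epsilon\delta/3$. Lowering the accuracy parameter creates no new rare blocks. Now $1/\gamma$ is polynomial in $b,d,K,1/\epsilon,1/\delta$. So the memory and the total sample size $n_{\rm tot}$ are as claimed, and the expected risk is at most $2\epsilon\delta/3$.

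We remove the seed by Newman's argument [24]. There are at most $(2^b(K+1))^{n_{\rm tot}+1}$ choices of the data together with one labeled test point. For each choice, an error on the test point is an event over the seed. By Hoeffding's inequality and a union bound, some fixed list of $O(n_{\rm tot}(b+\log K)/(\epsilon\delta)^2)$ seeds approximates all these probabilities within $\epsilon\delta/3$.

The encoder picks a uniform entry of this list and stores its index, which fits within the stated memory. The expected risk is at most $\epsilon\delta$, and Markov's inequality gives $(\epsilon,\delta)$-accuracy. The one-pass property follows from (3). ∎

**Proof of Corollary 1.** Use inputs $(g,x)$, known labels $(g,y)$, blocks $\mathcal Y_g=\{g\}\times\{0,1\}$, and hypotheses $(g,x)\mapsto(g,h(x))$. The associated family $\mathcal A$ has VC dimension at most $d+1$. Take $\theta_g=1/k$, so that no block is rare and the learner can simulate $D$. Apply Theorem 2 with $s=0$ and accuracy $\epsilon/k$. ∎

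### B.5 Proof of Theorem 3

Set
$$\epsilon_0=\frac\epsilon{300},\qquad\lambda=\frac{\epsilon_0}{GK},\qquad\zeta=\lambda\epsilon_0,\qquad\Lambda=\frac4{\lambda\epsilon_0}.$$
Use tags of $\ell=\lceil\log(\Lambda/\epsilon_0)\rceil=O(\log(K/\epsilon))$ bits, and $O(d/\epsilon_0^2)$ independent rounds for each block. If $a_g=0$, the encoder stores arbitrary tags.

Fix a block with $\theta_g\ge\epsilon_0/G$, and write $P=P_g$ and $a=a_g$. Definition 1 gives $\lambda P\le\bar D$, so $\Phi(\lambda P)\le\Phi\bar D$. Put
$$\Delta=\|a-\Phi(\lambda P)\|+\|e-\Phi\bar D\|+\big(\lambda-|\Phi(\lambda P)|\big).$$
By Proposition 1, $\mathbb E\Delta\le3\lambda\epsilon_0$. Hence $\Delta>\lambda/2$ has probability at most $6\epsilon_0$. Condition on $\Phi$ and the samples, and assume $\Delta\le\lambda/2$. Then $|a|\ge\lambda-\Delta\ge\lambda/2$ and $\|(a-e)_+\|\le\Delta$.

**The encoder's types.** They are independent with law $\bar a=a/|a|$. By Proposition 1(b), for $v\in\{0,1\}$,
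$$\bar a\{t(A)=v\}\le\frac{\lambda P\{\mathbf 1_A=v\}+\Delta}{\lambda-\Delta}\le P\{\mathbf 1_A=v\}+\frac{4\Delta}\lambda.$$
So $\bar a$ and $P$ differ by at most $4\Delta/\lambda$ on every $A$. By Proposition 1(e) and (F1), the empirical frequencies of the encoder's types have expected uniform deviation at most $\epsilon_0$ from $\bar a$.

**Decoding a round.** The decoder recovers the encoder's type $t$ unless one of three events occurs.

- $a(t)>2e(t)$. This has probability at most $2\|(a-e)_+\|/|a|\le4\Delta/\lambda$.
- $X_t/a(t)>\Lambda/2$. By (F3) and Markov's inequality, this has probability at most $2/(|a|\Lambda)\le\epsilon_0$.
- Another type $t'$ with $X_{t'}\le\Lambda e(t')$ has the same tag. This has probability at most $\Lambda|e|2^{-\ell}\le\epsilon_0$.

Combining these bounds,
$$\mathbb E\sup_A|\widetilde P_g(A)-P_g(A)|\le6\epsilon_0+8\,\mathbb E\Delta/\lambda+3\epsilon_0\le33\epsilon_0.$$

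**The risk estimate.** Blocks with $\theta_g<\epsilon_0/G$ contribute at most $2\epsilon_0$ in total to the error in (4). By (F1), the first term of (4) can be estimated with expected uniform error $\epsilon_0$. The expected uniform error is thus at most $69\epsilon_0<\epsilon/4$.

By Markov's inequality, one run is uniformly $\epsilon$-accurate with probability at least $3/4$. Take the pointwise median of $O(\log(1/\delta))$ independent runs. It is uniformly accurate whenever more than half of the runs are. ∎

### B.6 Proof of Theorem 4

**(a)** Choose $D$ attaining $N(2\epsilon)$. A maximal subset of $\mathcal H$ with pairwise distances above $2\epsilon$ is a $2\epsilon$-cover, so it has size $M\ge N(2\epsilon)$. We may assume $M\ge2$. Remove the member that equals $\mathsf{ac}$ almost surely, if there is one.

Each remaining $h$ defines a separable instance. Let $P_{te}$ be the law of $(x,h(x))$ for $x\sim D$, and let $P_1$ be that law conditioned on $h(x)\ne\mathsf{ac}$.

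Draw $h$ uniformly. The seed and the unlabeled data are independent of $h$. Given them, the decoder has at most $2^B$ possible outputs, and each is within $\epsilon$ of at most one $h$. So $2^B\ge0.9(M-1)\ge M/4$.

**(b)** Put $m=\lfloor1/(4\epsilon)\rfloor$. A Hamming ball of radius $r/2$ in $[m]^r$ has at most $2^rm^{r/2}$ elements. So there is a code $\mathcal C\subseteq[m]^r$ with distances above $r/2$ and
$$\log|\mathcal C|\ge\frac r2\log\frac m4\ge\frac r4\log\frac1\epsilon\ge\frac52.$$

Let $\mathcal X$ consist of copies $\mathcal X_1,\dots,\mathcal X_{s+1}$ of $[r]\times[m]$ and $K-s$ extra points. The extra points carry the fixed labels $s+2,\dots,K,\mathsf{ac}$. For $k\le s+1$ and $a\in\mathcal C$, let $h_{k,a}$ label the graph of $a$ in $\mathcal X_k$ by $\mathsf{ac}$, and every other point of each $\mathcal X_{k'}$ by $k'$. The families $\{A_h\}$ and $\{C_h\}$ each have VC dimension at most $r$. By Sauer's lemma, $d\le2r+1$.

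Draw $a_1,\dots,a_{s+1}$ independently and uniformly from $\mathcal C$. For $k\le s+1$, class $k$ is uniform on $\mathcal X_k$ minus the graph of $a_k$. The other known classes are point masses.

For each $k\le s+1$, consider the marginal $D_k$ that spreads half its mass uniformly on $\mathcal X_k$ and half uniformly on the extra points. Labeled by $h_{k,a_k}$, it gives a separable instance with exactly $s$ rare blocks.

The marginal $D_k$ does not depend on the codewords. Under it, distinct $h_{k,a}$ are more than $1/(2m)\ge2\epsilon$ apart. So an accurate learner identifies $a_k$ with probability at least $0.9$. Fano's inequality gives
$$I(a_k;W\mid\text{seed})\ge0.9\log|\mathcal C|-1\ge\tfrac12\log|\mathcal C|.$$
The $a_k$ are independent, so these $s+1$ quantities sum to at most $B$.

**(c)** Let $m$ be the largest power of two not exceeding $(32\epsilon)^{-2}$, and let $M$ be an $m\times m$ Hadamard matrix. Take $\mathcal X=[r]\times[m]\times\{\pm1\}$. For $j\in[m]$ and $u\in\{\pm1\}^r$, let $h_{j,u}(i,k,v)=1$ if $v=u_iM_{jk}$, and $\mathsf{ac}$ otherwise. Then $|\mathcal A|\le m2^r$, so $d\le2r$.

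Draw independent fair signs $\sigma_{ik}$. The known class is uniform on the points $(i,k,\sigma_{ik})$, the augmented class is uniform on the rest, and $\theta_1=1/2$. Thus $D$ is uniform, and
$$R(h_{j,u})=\frac12-\frac1{2rm}\sum_iu_i(M\sigma_i)_j.$$
Let $u^j$ minimize $\widehat R(h_{j,\cdot})$, and put
$$\Xi=\sum_{i,j}u^j_i(M\sigma_i)_j,\qquad\Xi^*=\sum_{i,j}|(M\sigma_i)_j|.$$

When the estimate is accurate, $\Xi\ge\Xi^*-4rm^2\epsilon$. Always $|\Xi|\le\Xi^*\le rm^{3/2}$, by Cauchy–Schwarz. The fourth-moment bound for sums of signs gives $\mathbb E\Xi^*\ge rm^{3/2}/\sqrt3$. Hence
$$\mathbb E\Xi\ge rm^{3/2}\Big(\frac1{\sqrt3}-\frac18-\frac15\Big)\ge\frac{rm^{3/2}}4.$$

Given the seed and the unlabeled data, $\Xi$ is one of at most $2^B$ linear forms in $\sigma$, each of norm $m\sqrt r$. By (F5), $\mathbb E\Xi\le m\sqrt{2rB\ln2}$. Therefore $B\ge rm/(32\ln2)\ge cr/\epsilon^2$. ∎

### B.7 Proof of Theorem 5

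Suppose such a learner exists. Include all of its randomness in the seed.

**Thresholds between two labels.** Apply (F2) to $\mathcal A$. By pigeonhole, we may assume that all the sets are of the same kind, $A_h$ or $C_h$, and that all the points have the same label coordinate. Ramsey's theorem for pairs then gives labels $a\ne a'$ and arbitrarily long sequences $(x_i)$, $(h_j)$ with
$$h_j(x_i)=a\ \text{ for }i\le j,\qquad h_j(x_i)=a'\ \text{ for }i>j.$$
For each $j$ and each known label $k\notin\{a,a'\}$, fix a point $x_{j,k}$ with $h_j(x_{j,k})=k$.

An encoder input is described by a tuple $u$ of $p=2n_l+1$ indices. One index $j$ specifies that the sample of each class $k\notin\{a,a'\}$ consists of copies of $x_{j,k}$. The others list $n_l$ points for $a$ and $n_l$ points for $a'$. A list for $\mathsf{ac}$ is ignored.

A tuple $v$ of $q=n_u+1$ indices describes the unlabeled sample and one test point. Let $\varphi(u,v)$ be the probability, over the seed, that the learner labels the test point $a$.

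**Only the relative order matters.** Put $\zeta=1/(200pq)$. Color each set of $p+q$ indices by the values of $\varphi$ on all its arrangements, rounded to multiples of $\zeta$. Ramsey's theorem gives a homogeneous set, which we rename $[2w+1]$, with $w$ as large as we wish. On tuples with distinct entries, $\varphi$ is then within $\zeta$ of a number $\varphi_o$ that depends only on the relative order $o$ of the entries.

**The interleaving of $u$ and $v$ does not matter.** Suppose $o$ and $o'$ differ by exchanging an entry of $u$ and an entry of $v$ that are adjacent in rank. Fix the other entries so that these two, called $i$ and $i'$, range over $\ell=2w+1-p-q$ consecutive indices. Summing over the stored string,
$$\varphi(i,i')=\mathbb E\sum_{W\in\{0,1\}^B}f_W(i)\,g_W(i'),$$
where $f_W$ and $g_W$ are seed-dependent functions with values in $\{0,1\}$. By (F4),
$$\Big|\sum_{i>i'}\frac{\varphi(i,i')-\varphi(i',i)}{i-i'}\Big|\le\pi2^B\ell.$$
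On the other hand, $\sum_{i>i'}1/(i-i')\ge\ell(\ln\ell-1)$. For large $w$ it follows that
$$|\varphi_o-\varphi_{o'}|\le2\zeta+\frac{\pi2^B}{\ln\ell-1}\le3\zeta.$$

Any two interleavings are connected by at most $pq$ such exchanges. So if $v$ and $v'$ have the same internal order, and neither $(u,v)$ nor $(u,v')$ has a repeated entry, then
$$|\varphi(u,v)-\varphi(u,v')|\le(3pq+2)\zeta\le1/40.\tag{5}$$

**Two instances.** Take $j=w+1$. Class $a$ is uniform on $x_1,\dots,x_w$, and class $a'$ is uniform on $x_{w+2},\dots,x_{2w+1}$. Every other known class $k$ is a point mass at $x_{j,k}$ with testing prior zero. Give $(a,a')$ the priors $(3/4,1/4)$ in one instance and $(1/4,3/4)$ in the other. Both are separated by $h_j$.

The tuple $u$ has the same law in both instances. With ties broken at random, the internal order of $v$ is uniform in both, by exchangeability. Couple the instances so that $u$ and this order coincide. Repeated entries have probability tending to zero as $w$ grows. By (5), the two probabilities of predicting $a$ differ by less than $1/10$.

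Accuracy, however, implies expected risk at most $1/5$. So these probabilities are at least $3/4-1/5$ and at most $1/4+1/5$, respectively. They differ by at least $1/10$, a contradiction. ∎
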